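\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Sharp Convergence Rates for Traffic Reconstruction\\
from Probe Vehicles in the Viscous Greenshields Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the moving-boundary observer of Barreau, Selivanov and Johansson for the viscous Greenshields (Burgers) traffic model, fed with exact density measurements from Probe Vehicles (PVs). Its convergence was known under matrix inequalities that restrict the density range and the distance between PVs. We remove these restrictions. If the initial density and its estimate are bounded away from zero, the error decays exponentially for every positive viscosity and every spacing, under an explicit bound whose exponent is optimal in the worst case. In the same setting we find the optimal worst-case reconstruction time in the vanishing viscosity limit and, for errors of constant sign, the exact decay rate for each traffic state. Without a positive lower bound on the density, the error is $O(e^{-c\log^2t})$, and this order is attained.
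\end{abstract}

\section{Introduction}

Feedback control of traffic needs the density along the whole road, whereas only a few vehicles report it. It is therefore important to know how fast the density between two Probe Vehicles (PVs) can be recovered.

For the inviscid Lighthill--Whitham--Richards model \cite{LW,Richards}, Delle Monache et al.\ \cite{DLPSW} reconstruct this density in finite time by following characteristics. For the viscous model, Barreau, Selivanov and Johansson \cite{BSJ} introduced a dynamic observer: a copy of the equation between two PVs, with the measurements as Dirichlet data. Their main theorem gives exponential stability in $L^2$ when the density lies in $[\rho_{\min},\rho_{\max}]$ with $\rho_{\min}>0$ and two matrix inequalities are feasible. The authors point out that this test is conservative. In fact, it fails for small viscosity or large spacing as soon as $\rho_{\max}\ge2\rho_{\min}$ (Section~\ref{sec:disc}). Later work on PVs has mostly turned to learning and optimization \cite{LBCJ,BALJ,BNB,BHLL}, and we know of no improvement of this theorem.

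More is known on fixed domains. There, viscous conservation laws with Dirichlet data forget their initial state exponentially fast \cite{HS,DR}, so some exponential rate is to be expected between PVs too. These results are not uniform in the viscosity, however, and the rate can be exponentially small when the viscosity vanishes \cite{KK}. For no-flux conditions on a fixed interval, sharp estimates were recently derived from the Cole--Hopf transformation in \cite{SZ}.

Our aim is to determine how fast the observer of \cite{BSJ} converges. Let $\gamma>0$ be the viscosity, $v_f$ the free flow speed, and $a=v_f\rho_{\min}$, where $\rho_{\min}$ and $\rho_{\max}$ bound both the initial density and its initial estimate. We prove the following.
\begin{enumerate}
\item If $\rho_{\min}>0$, then for every viscosity and spacing the error is pointwise at most
\[
C\exp\Big(-\frac{(at-D)_+^2}{4\gamma t}-\frac{\pi^2\gamma t}{D^2}\Big),
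\]
where $D$ is an explicit length and $C$ depends only on $\rho_{\max}/\rho_{\min}$. Exponential stability holds in $L^1$ and $L^2$ (Theorem~\ref{th:main}). The exponent is attained by an example (Proposition~\ref{prop:sharp}).
\item If $\rho_{\min}>0$, each traffic state has a decay rate that can be computed from the PV measurements alone. It is exact for nonzero errors of constant sign (Theorem~\ref{th:exact}).
\item If $\rho_{\min}>0$ and $\gamma\to0$, the error vanishes uniformly after the time $n/(v_f\rho_{\min}^2)$, where $n$ is the initial mass of cars between the PVs. No smaller time works for all data (Corollary~\ref{cor}).
\item If $\rho_{\min}=0$, the observer still converges, and the worst-case order is $e^{-c\log^2t}$ (Theorem~\ref{th:vac}).
\end{enumerate}
The key observation is that the PVs, which do not conserve the mass of cars between them when $\gamma>0$, do conserve the mass of the Cole--Hopf transform of the density. In the corresponding coordinate, the error dynamics become a linear self-adjoint Neumann problem on a fixed interval. The tools are classical: the Cole--Hopf transformation \cite{Hopf,Cole}, Doob's quotient of two heat solutions \cite{Doob}, and mass coordinates for diffusion equations \cite{GMS}.

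Section~\ref{sec:model} recalls the model. Section~\ref{sec:obs} describes the observer and linearizes its error. Section~\ref{sec:conv} contains the results and their proofs, and Section~\ref{sec:disc} compares them with \cite{BSJ}.

\textbf{Notation:} Subscripts $t,y,s,\tau$ denote derivatives, except in the kernels $G_t$, $g_\tau$ and the measure $P_{t,y}$. We write $x_+=\max(x,0)$. The $L^p$ norm $\|\cdot\|_p$, as well as $\max$, $\min$ and $\osc=\max-\min$ of a function at time $t$, are taken over the interval between the two PVs. The positive constants $c,C$ may change from line to line.

\section{Traffic Flow Model}\label{sec:model}

With the Greenshields speed $v_f(1-\rho)$ and a viscosity $\gamma>0$, the normalized density solves
\begin{equation}\label{eq:model}
\partial_t\rho+v_f(1-2\rho)\partial_x\rho=\gamma\partial_{xx}\rho,\qquad \rho(0,\cdot)=\rho^0,\qquad x\in\R.
\end{equation}
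Here $\rho^0$ is measurable with values in $[\rho_{\min},\rho_{\max}]\subset[0,1]$, and $\rho_{\max}>0$. Put
\[
a=v_f\rho_{\min},\qquad b=v_f\rho_{\max},\qquad R=b/a\quad(\text{if }a>0).
\]
In the frame $y=x-v_ft$, the function $u=v_f\rho$ satisfies
\begin{equation}\label{eq:burgers}
u_t=\gamma u_{yy}+(u^2)_y,
\end{equation}
with $u(0,\cdot)=u^0=v_f\rho^0$. Define
\[
G_t(y)=\frac{e^{-y^2/(4\gamma t)}}{\sqrt{4\pi\gamma t}},\qquad
w^0(y)=\exp\Big(\frac1\gamma\int_0^yu^0\Big),\qquad w(t,\cdot)=G_t*w^0 .
\]
The next facts are classical \cite{Hopf,Cole,Oleinik}.

\begin{proposition}
The bounded solution of \eqref{eq:burgers} on $\R$ is $u=\gamma w_y/w$. It is smooth for $t>0$, takes values in $[a,b]$, depends monotonically on $u^0$, and satisfies
\begin{equation}\label{eq:oleinik}
u_y\ge-\frac1{2t}.
\end{equation}
\end{proposition}

We will also use that the probability measure $P_{t,y}(d\eta)=G_t(y-\eta)w^0(\eta)\,d\eta/w(t,y)$ has mean $y+2tu(t,y)$, which is a restatement of $u=\gamma w_y/w$.

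\section{Observer Design and Preliminaries}\label{sec:obs}

We first recall the observer, and then derive the linear form of its error.

\subsection{Observer design}

The PVs start at $x_1^0<\dots<x_N^0$, move according to $\dot x_i=v_f(1-\rho(t,x_i))$, and measure $\rho(t,x_i(t))$. The observer of \cite{BSJ} is
\begin{equation}\label{eq:obs}
\left\{\begin{aligned}
&\partial_t\hat\rho+v_f(1-2\hat\rho)\partial_x\hat\rho=\gamma\partial_{xx}\hat\rho,&&x_i(t)<x<x_{i+1}(t),\\
&\hat\rho(t,x_j(t))=\rho(t,x_j(t)),&&j=i,\,i+1,\\
&\hat\rho(0,\cdot)=\hat\rho^0 .
\end{aligned}\right.
\end{equation}
We allow any measurable $\hat\rho^0$ with values in $[\rho_{\min},\rho_{\max}]$. This includes the choice $\hat\rho^0\equiv\rho^0(x_i^0)$ made in \cite{BSJ}. Solutions between the PVs are understood to be bounded, smooth up to the lateral boundary for $t>0$, and to take their initial value in $L^1$. The PVs never meet (Lemma~\ref{lem:lag}). Mapping the interval onto $[0,1]$ therefore gives, on bounded time intervals, a uniformly parabolic semilinear problem whose coefficients and boundary data are bounded, and smooth for $t>0$. Its solvability is standard \cite{LSU}.

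The intervals do not interact, so we fix $i$ and place the origin at $x_{i+1}^0=0$. Let
\[
\varepsilon=\rho-\hat\rho,\qquad d(t)=x_{i+1}(t)-x_i(t),\qquad n=\int_{x_i^0}^{x_{i+1}^0}\rho^0 .
\]
In the moving frame the PVs are at $y_-(t)<y_+(t)$, with $y_+(0)=0$. They are solutions of $\dot y=-u(t,y)$, and we call such solutions \emph{trajectories}. The function $\hat u=v_f\hat\rho$ solves \eqref{eq:burgers} on $I(t)=[y_-(t),y_+(t)]$, and the scaled error
\[
f=u-\hat u=v_f\varepsilon
\]
vanishes at $y_\pm(t)$.

\subsection{Preliminaries}

\begin{lemma}[Comparison and smoothing]\label{lem:comp}\leavevmode
\begin{enumerate}
\item[(i)] If $u_1,u_2$ solve \eqref{eq:burgers} on $I(t)$ and $u_1\le u_2$ at $y_\pm(t)$ for $t>0$, then $\|(u_1-u_2)_+\|_1$ is nonincreasing. In particular, $\hat u$ is unique, $a\le\hat u\le b$, $\|f(t)\|_1$ is nonincreasing, and a constant sign of $f(0)$ is preserved.
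\item[(ii)] For $t\ge0$ and $0<h\le\gamma/(16\pi b^2)$,
\[
\|f(t+h)\|_\infty\le(\pi\gamma h)^{-1/2}\|f(t)\|_1,\qquad \|f(t+h)\|_2\le2\|f(t)\|_2 .
\]
\end{enumerate}
\end{lemma}
The argument is standard and is given in the appendix.

\begin{lemma}[Lagrangian coordinate]\label{lem:lag}\leavevmode
\begin{enumerate}
\item[(i)] The integral of $w$ between two trajectories is constant. Exactly one trajectory starts from each point, and distinct trajectories never meet. Along each of them, $\frac d{dt}\log w=u_y$.
\item[(ii)] Suppose that $w^0$ is integrable at $-\infty$, as is the case if $a>0$. Set
\[
W(t,y)=\int_{-\infty}^yw(t,\cdot),\qquad r=\frac{\gamma w}{W},\qquad s=\log\frac{W(0,0)}{W(t,y)},\qquad L=s(0,y_-(0)).
\]
Then $s$ is constant along trajectories, with $s=0$ at $y_+(t)$ and $s=L$ at $y_-(t)$, and
\begin{equation}\label{eq:sw}
s_y=-\frac r\gamma,\qquad w=\frac{r}{r(0,0)}\,e^{-s}.
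\end{equation}
\item[(iii)] If $a>0$, then $a\le r\le b$, and the length $D=\gamma L/a$ satisfies
\begin{equation}\label{eq:D}
d(t)\le D\le R\,d(t)\quad(t\ge0),\qquad \Big|D-\frac n{\rho_{\min}}\Big|\le\frac\gamma a\log R .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Trajectories exist because $u$ is bounded, and continuous for $t>0$. Since $\gamma w_y=uw$, the heat equation reads $w_t=(uw)_y$. This is the continuity equation for the velocity $-u$, which gives the conservation of the integral and the formula for $\frac d{dt}\log w$. As $w$ is positive and continuous up to $t=0$, two trajectories coincide either always or never.

(ii) We have $W=G_t*W(0,\cdot)$, so $W_t=\gamma w_y=uW_y$. The identities \eqref{eq:sw} follow from the definitions and $w(0,0)=1$.

(iii) Integrating $aw\le\gamma w_y\le bw$ from $-\infty$ gives $a\le r\le b$. The bounds on $d(t)$ follow from $\gamma L=\int_{I(t)}r\,dy$. Finally, $w^0(y_-(0))=e^{-v_fn/\gamma}$, so \eqref{eq:sw} gives $|L-v_fn/\gamma|\le\log R$.
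\end{proof}

Thus $D$ is determined by the initial traffic state. Up to $O(\gamma)$, it is the length that the cars between the PVs would occupy at density $\rho_{\min}$. It is also an explicit value for the spacing bound $d_M$ of \cite[Lemma~2]{BSJ}.

\begin{lemma}[Linear error dynamics]\label{lem:lin}
Let $t_0\ge0$. There is a function $z>0$ on $\{t\ge t_0,\ y\in I(t)\}$, continuous, and smooth for $t>t_0$, such that $f=-\gamma z_y/z$, $z(t_0,y_+(t_0))=1$, and
\begin{equation}\label{eq:z}
z_t-uz_y=\frac\gamma w(wz_y)_y,\qquad z_y(t,y_\pm(t))=0 .
\end{equation}
For every smooth $\Theta$,
\begin{equation}\label{eq:entropy}
\frac d{dt}\int_{I(t)}\Theta(z)\,w\,dy=-\gamma\int_{I(t)}\Theta''(z)\,z_y^2\,w\,dy .
\end{equation}
The mean $\bar z$ of $z$ with respect to $w\,dy$ is constant, $\max z$ is nonincreasing, and $\min z$ is nondecreasing. If $f$ has constant sign, then
\begin{equation}\label{eq:osc}
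\gamma\,\frac{\osc z}{\max z}\le\|f\|_1\le\gamma\,\frac{\osc z}{\min z}.
\end{equation}
\end{lemma}

\begin{proof}
Both $u$ and $\hat u$ solve \eqref{eq:burgers}. Hence, for $t>0$, there is a potential $\psi$ with $\psi_y=\hat u-u$ and
\[
\psi_t=\gamma\psi_{yy}+\hat u^2-u^2=\gamma\psi_{yy}+\psi_y^2+2u\psi_y .
\]
Then $z=e^{\psi/\gamma}$ solves $z_t=\gamma z_{yy}+2uz_y$, which is the equation in \eqref{eq:z}. The boundary condition expresses $f(t,y_\pm)=0$. Identity \eqref{eq:entropy} follows from $w_t=(uw)_y$ and an integration by parts. Taking $\Theta$ linear shows that $\bar z$ is constant. Taking $\Theta\ge0$ convex and vanishing exactly on a half-line gives the monotonicity of the extrema.

The quotient $z(t,y)/z(t,y_+(t))=\exp(\gamma^{-1}\int_y^{y_+(t)}f)$ is continuous up to $t=0$. Since $\bar z$ is constant, $z$ itself extends continuously and positively to $t=0$. We normalize it by a constant factor. If $f$ has constant sign, then $z$ is monotone in $y$ and $\|f\|_1=\gamma\log(\max z/\min z)$, which gives \eqref{eq:osc}.
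\end{proof}

In the setting of Lemma~\ref{lem:lag}(ii), write $z(t,y)=Z(t,s)$. By \eqref{eq:sw}, problem \eqref{eq:z} becomes
\begin{equation}\label{eq:Z}
Z_t=\frac{e^{s}}{\gamma}\big(r^2e^{-s}Z_s\big)_s\quad\text{on }(0,L),\qquad Z_s(t,0)=Z_s(t,L)=0 .
\end{equation}
Neither the interval nor the weight $e^{-s}ds$, which is proportional to $w\,dy$, depends on time. Let $\underline r(t)$ and $\overline r(t)$ be the minimum and maximum of $r$ on $I(t)$, and set
\[
\lambda=\frac14+\frac{\pi^2}{L^2},\qquad V(t)=\int_0^L(Z-\bar z)^2e^{-s}ds .
\]

\begin{lemma}[Two-sided decay]\label{lem:energy}\leavevmode
\begin{enumerate}
\item[(i)] If $a>0$, $\delta>0$ and $t\ge t_0+\delta$, then
\[
(\osc z(t))^2\le\frac{\gamma(e^L-1)}{2a^2\delta}\,V(t_0)\exp\Big(-\frac{2\lambda}\gamma\int_{t_0}^{t-\delta}\underline r^2\Big).
\]
\item[(ii)] If $w^0$ is integrable at $-\infty$ and $f(0)\ne0$ has constant sign, there is $c>0$ such that
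\[
\|f(t)\|_1\ge c\exp\Big(-\frac\lambda\gamma\int_0^t\overline r^2\Big),\qquad t\ge0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The nonconstant Neumann eigenfunctions of $\varphi\mapsto-e^s(e^{-s}\varphi')'$ on $(0,L)$ have derivatives $e^{s/2}\sin(k\pi s/L)$ and eigenvalues $\frac14+k^2\pi^2/L^2$, $k\ge1$. The spectral gap is therefore $\lambda$.

(i) By \eqref{eq:Z},
\[
\dot V=-\frac2\gamma\int_0^Lr^2Z_s^2e^{-s}ds\le-\frac{2\lambda}{\gamma}\,\underline r^2V .
\]
The Cauchy--Schwarz inequality also gives $-\dot V\ge2a^2(\osc z)^2/(\gamma(e^L-1))$. Use the first bound on $[t_0,t-\delta]$ and the second on $[t-\delta,t]$, recalling that $\osc z$ is nonincreasing.

(ii) Take $t_0=0$, and let $\varphi$ be the eigenfunction with $\varphi'=e^{s/2}\sin(\pi s/L)\ge0$. Since $Z_s$ has constant sign, the sign in
\[
J(t)=\pm\int_0^LZ\varphi\,e^{-s}ds=\frac1\lambda\int_0^L|Z_s|\,\varphi'e^{-s}ds
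\]
can be chosen so that the equality holds for all $t$. Then $J(0)>0$, $J\le\lambda^{-1}\osc z$, and
\[
\dot J=-\frac1\gamma\int_0^Lr^2|Z_s|\,\varphi'e^{-s}ds\ge-\frac\lambda\gamma\,\overline r^2J .
\]
The claim follows from \eqref{eq:osc} and $\max z(t)\le\max z(0)$.
\end{proof}

\section{Convergence Rates}\label{sec:conv}

We begin with the worst-case estimate. We then treat individual traffic states, the inviscid limit, and densities that may vanish.

\subsection{Stability analysis}

\begin{theo}\label{th:main}
Let $\gamma>0$, and let $\rho^0$ and $\hat\rho^0$ take values in $[\rho_{\min},\rho_{\max}]$ with $\rho_{\min}>0$. With $a=v_f\rho_{\min}$ and $L$, $D$ as in Lemma~\ref{lem:lag}, put
\[
E(t)=\exp\Big(-\frac{(at-D)_+^2}{4\gamma t}-\frac{\pi^2\gamma t}{D^2}\Big),\qquad E(0)=1 .
\]
There is a constant $C$, depending only on $\rho_{\max}/\rho_{\min}$, such that for all $t\ge0$
\begin{equation}\label{eq:main}
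\begin{gathered}
\|\varepsilon(t)\|_1\le C\,E(t)\,\|\varepsilon(0)\|_1,\qquad \|\varepsilon(t)\|_\infty\le C\,E(t),\\
\|\varepsilon(t)\|_2\le C\sqrt{1+L}\;E(t)\,\|\varepsilon(0)\|_2 .
\end{gathered}
\end{equation}
In particular, the error is exponentially stable in $L^1$ and $L^2$, since
\[
E(t)\le e^{L/2}e^{-\alpha t},\qquad \alpha=\frac{v_f^2\rho_{\min}^2}{4\gamma}+\frac{\pi^2\gamma}{D^2}.
\]
\end{theo}

\begin{remark}
The function $E$ increases with $D$. By \eqref{eq:D}, one may thus replace $D$ with $d(0)\rho_{\max}/\rho_{\min}$, which requires no knowledge of $\rho^0$ beyond its bounds. The rate $\alpha$ exceeds $v_f^2\rho_{\min}^2/(4\gamma)$ however far apart the PVs are.
\end{remark}

\begin{proof}
In this proof, constants depend only on $R$. With $\tau=a^2t/\gamma$ we have $\alpha t=\lambda\tau$ and
\[
E=\exp\Big(-\frac{(\tau-L)_+^2}{4\tau}-\frac{\pi^2\tau}{L^2}\Big),\qquad e^{-\lambda\tau}\le E\le e^{L/2-\lambda\tau}.
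\]

\emph{Step 1: reduction to errors of constant sign.}
Let $\hat u^+$ and $\hat u^-$ be the observers started from $\max(\hat u(0),u^0)$ and $\min(\hat u(0),u^0)$. By Lemma~\ref{lem:comp}, both $u$ and $\hat u$ lie between $\hat u^-$ and $\hat u^+$, so
\[
|f|\le(\hat u^+-u)+(u-\hat u^-).
\]
Each term is nonnegative and is initially at most $|f(0)|$. We may therefore assume that $f$ has constant sign.

Set $\ell=\min(1,L)$ and $m=\min(1,\|f(0)\|_1/\gamma)$. By \eqref{eq:D},
\begin{equation}\label{eq:m}
\|f(0)\|_1/\gamma\le b\,d(0)/\gamma\le RL,\qquad\text{so}\qquad m\le R\ell .
\end{equation}

\emph{Step 2: transport estimate.}
We claim that for $\tau\ge L$, $y\in I(t)$ and $0<\theta\le1$,
\begin{equation}\label{eq:transport}
\Big|\exp\Big(\frac1\gamma\int_y^{y_+(t)}f(t,\cdot)\Big)-1\Big|
\le2R^2m\,e^{\theta s-\theta(1-\theta)\tau}\min\Big(1,\frac1{\theta\sqrt{4\pi\tau}}\Big).
\end{equation}
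Let $\tilde u=\gamma\tilde w_y/\tilde w$ be the solution on $\R$ whose initial value is $\hat u(0)$ on $I(0)$ and $u^0$ elsewhere, with $\tilde w^0(0)=1$. For $y\ge0$ we have $\tilde w^0=w^0$. For $y<0$ both functions are at most $e^{ay/\gamma}$, and their logarithms differ by at most $\|f(0)\|_1/\gamma$. Hence
\[
|\tilde w^0-w^0|\le m\,e^{ay/\gamma}\,\mathbf 1_{y<0}.
\]
Write $Y=ay/\gamma$, $k=1-\theta$ and $g_\tau(Y)=(4\pi\tau)^{-1/2}e^{-Y^2/(4\tau)}$. The identity $e^{k\eta}g_\tau(Y-\eta)=e^{kY+k^2\tau}g_\tau(Y+2k\tau-\eta)$ gives
\begin{equation}\label{eq:num}
|\tilde w-w|\le m\,e^{kY+k^2\tau}\int_{-\infty}^0e^{\theta\eta}g_\tau(Y+2k\tau-\eta)\,d\eta
\le m\,e^{kY+k^2\tau}\min\Big(1,\frac1{\theta\sqrt{4\pi\tau}}\Big).
\end{equation}

By \eqref{eq:sw}, $R^{-1}e^{-s}\le w\le Re^{-s}$. Moreover $w^0\ge e^{Y}$ for $Y\ge0$, so the same identity with $k=1$ gives $w\ge\frac12e^{Y+\tau}$ whenever $Y\ge-2\tau$. If instead $Y<-2\tau$, then $e^{Y+\tau}\le e^{-\tau}\le e^{-s}$, because $\tau\ge L\ge s$. In both cases $e^Y\le2Re^{-s-\tau}$. Inserting this in \eqref{eq:num} and dividing by $w\ge R^{-1}e^{-s}$ bounds $|\tilde w/w-1|$ by the right-hand side of \eqref{eq:transport}.

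It remains to compare $\tilde u$ with $\hat u$. On all of $\R$, the difference $u-\tilde u$ has the sign of $f(0)$. Since $\hat u=u$ at $y_\pm(t)$, Lemma~\ref{lem:comp} shows that $\hat u$ lies between $u$ and $\tilde u$. As $y\to\infty$ we have $w\to\infty$ and $|\tilde w-w|\le1$, so
\[
\frac{\tilde w}{w}=\exp\Big(\frac1\gamma\int_y^\infty(u-\tilde u)\Big).
\]
The exponential in \eqref{eq:transport} thus lies between $1$ and $\tilde w/w$, which proves the claim.

\emph{Step 3: the $L^1$ estimate when $E$ is small.}
Let $c_0=e^{-2\pi^2}/(4R^2)$. We show that
\begin{equation}\label{eq:key}
E(t)\le c_0\quad\Longrightarrow\quad\|f(t)\|_1\le C\gamma m\,E(t).
\end{equation}
Choose $L_0=L_0(R)\ge2$ such that $2R^2e^{L/2-L^2/4}\le\frac12$ for all $L\ge L_0$. Since $\lambda\ell^2\le\frac14+\pi^2$, Lemma~\ref{lem:energy}(i) with $\delta=\gamma\ell^2/a^2$ and $\tau_0=a^2t_0/\gamma$ gives
\begin{equation}\label{eq:gap}
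\osc z(t)\le C\,\frac{\sqrt{e^L-1}}{\ell}\,e^{-\lambda(\tau-\tau_0)}\sqrt{V(t_0)},\qquad\tau\ge\tau_0+\ell^2 .
\end{equation}
Also, $V\le\int_0^L(Z-1)^2e^{-s}ds$, because $\bar z$ is the mean of $Z$. There are three cases.

(a) \emph{$L\ge L_0$ and $\tau\le L^2+1$.} Then $e^{-(\tau-L)_+^2/(4\tau)}\le e^{2\pi^2}E\le1/(4R^2)$, so $\tau>L$. Take $s=L$ and $\theta=(\tau-L)/(2\tau)$ in \eqref{eq:transport}. The right-hand side is at most $2R^2me^{-(\tau-L)^2/(4\tau)}\le\frac12$. Therefore
\[
\|f(t)\|_1\le4R^2\gamma m\,e^{-(\tau-L)^2/(4\tau)}\le C\gamma mE .
\]

(b) \emph{$L\ge L_0$ and $\tau\ge L^2+1$.} Take $\tau_0=L^2$. At time $t_0$, the exponential in \eqref{eq:transport} equals $z$, and $\theta=\frac12$ gives
\[
|Z(t_0,s)-1|\le2R^2m\,L^{-1}e^{s/2-L^2/4}\le\tfrac12 .
\]
Hence $z\ge\frac12$ from then on, and $V(t_0)\le Cm^2e^{-L^2/2}$. As $\lambda\tau_0=L^2/4+\pi^2$, estimates \eqref{eq:osc} and \eqref{eq:gap} yield $\|f(t)\|_1\le C\gamma me^{L/2-\lambda\tau}$. Finally, $e^{L/2-\lambda\tau}=e^{L^2/(4\tau)}E\le e^{1/4}E$.

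(c) \emph{$L<L_0$.} Take $t_0=0$. By \eqref{eq:m}, $z\ge e^{-RL_0}$ and $|z(0,\cdot)-1|\le Cm$, so $V(0)\le Cm^2L$. Since $(e^L-1)L\le C\ell^2$, \eqref{eq:gap} gives $\osc z\le Cme^{-\lambda\tau}$ for $\tau\ge\ell^2$. The same bound holds for $\tau\le\ell^2$, because $\osc z$ is nonincreasing. We conclude with \eqref{eq:osc} and $e^{-\lambda\tau}\le E$.

\emph{Step 4: the three norms.}
The $L^1$ bound in \eqref{eq:main} follows from \eqref{eq:key} if $E(t)\le c_0$, and from $\|f(t)\|_1\le\|f(0)\|_1$ otherwise.

Let $h=\gamma\ell^2/(16\pi b^2)$. The function $\log E$ is $\lambda$-Lipschitz in $\tau$, and $\lambda\ell^2/(16\pi)<\log2$. Together with Lemma~\ref{lem:comp}(ii), this gives
\begin{equation}\label{eq:shift}
E(t-h)\le2E(t),\qquad\|f(t)\|_\infty\le\frac{4b}{\gamma\ell}\|f(t-h)\|_1,\qquad t\ge h .
\end{equation}
In particular, $E\ge\frac12$ on $[0,h]$. If $E(t)\le c_0/2$, then $t>h$, and \eqref{eq:key}, \eqref{eq:shift} and \eqref{eq:m} give $\|f(t)\|_\infty\le CbE(t)$. If $E(t)>c_0/2$, this bound follows from $|f|\le b$.

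For $t\ge h$, the $L^1$ bound and \eqref{eq:shift} give
\[
\|f(t)\|_2^2\le\frac{4b}{\gamma\ell}\|f(t-h)\|_1^2\le C\,\frac{b\,d(0)}{\gamma\ell}\,E(t)^2\|f(0)\|_2^2\le C(1+L)E(t)^2\|f(0)\|_2^2 .
\]
For $t\le h$, we use $\|f(t)\|_2\le2\|f(0)\|_2$.
\end{proof}

The exponent in $E$ cannot be improved within the class of data of Theorem~\ref{th:main}.

\begin{proposition}\label{prop:sharp}
Let $\rho^0\equiv\rho_{\min}>0$ and $\hat\rho^0\equiv\rho_{\max}>\rho_{\min}$, so that $d(t)\equiv D$. There is $c>0$, depending only on $R$, such that for every viscosity and spacing
\[
\|\varepsilon(t)\|_1\ge c\,(1+L)^{-4}\,E(t)\,\|\varepsilon(0)\|_1,\qquad t\ge D/a .
\]
\end{proposition}

\begin{proof}
Here $r\equiv a$. With $t_0=0$, equation \eqref{eq:Z} reads
\begin{equation}\label{eq:const}
Z_\tau=Z_{ss}-Z_s,\qquad Z|_{\tau=0}=e^{-(R-1)s}.
\end{equation}
Let $q=-Z_s\ge0$. Since $Z\le1$, we have $\|f\|_1\ge\gamma\int_0^Lq\,ds$. The function $e^{-s/2+\tau/4}q$ solves the heat equation on $(0,L)$ with Dirichlet conditions. By \cite[Theorems~2 and~10 of the arXiv version]{PSZ}, the kernel $p(\tau,s,s')$ of this problem is comparable, up to absolute constants, to
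\[
\frac{(L^2+\tau)^{5/2}}{L^5\sqrt\tau}\min\Big(1,\frac{ss'}\tau\Big)\min\Big(1,\frac{(L-s)(L-s')}\tau\Big)
\exp\Big(-\frac{\pi^2\tau}{L^2}-\frac{(s-s')^2}{4\tau}\Big).
\]
As $\min(1,A/\tau)\ge A/(L^2+\tau)$ for $0\le A\le L^2$, it follows that
\[
q(\tau,s)\ge\frac c{L^5}\int_0^Ls(L-s)\,s'(L-s')\exp\Big(-\frac{\pi^2\tau}{L^2}-\frac{(\tau-s+s')^2}{4\tau}\Big)q(0,s')\,ds' .
\]
Restrict both $s'$ and $L-s$ to $[\ell/4,\ell/2]$, where $\ell=\min(1,L)$. There, $q(0,s')\ge c$, and both $s(L-s)$ and $s'(L-s')$ are at least $\ell L/8$. For $\tau\ge L$ we also have
\[
\frac{(\tau-s+s')^2}{4\tau}\le\frac{(\tau-L+\ell)^2}{4\tau}\le\frac{(\tau-L)^2}{4\tau}+\frac34 .
\]
Hence $\|f(t)\|_1\ge c\gamma\ell^4L^{-3}E(t)$, while $\|f(0)\|_1=\gamma(R-1)L$.
\end{proof}

\subsection{The exact rate for a given traffic state}

For a given traffic state, $\rho_{\min}$ and $D$ can be replaced by the density and the spacing that the PVs actually measure.

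\begin{theo}\label{th:exact}
Under the assumptions of Theorem~\ref{th:main}, let
\[
\Lambda(t)=\int_0^t\Big(\frac{v_f^2\,\rho(t',x_{i+1}(t'))^2}{4\gamma}+\frac{\pi^2\gamma}{d(t')^2}\Big)dt' .
\]
There is a constant $C$, depending on $\gamma$, $v_f$ and the initial data, such that
\[
\|\varepsilon(t)\|_p\le t^{C}e^{-\Lambda(t)},\qquad t\ge2,\quad1\le p\le\infty .
\]
If $\varepsilon(0)$ is nonzero and has constant sign, then also $\|\varepsilon(t)\|_p\ge t^{-C}e^{-\Lambda(t)}$ for the same $t$ and $p$.
\end{theo}

\begin{remark}
With the initialization of \cite{BSJ}, the error has constant sign whenever $\rho^0$ is monotone between the two PVs.
\end{remark}

\begin{proof}
Write $u(t,y)=U(t,s)$, where $s\in[0,\infty)$ covers the road behind the leading PV. By Lemma~\ref{lem:lag}, $\partial_t\log r=u_y$ at fixed $s$. With \eqref{eq:sw} and \eqref{eq:oleinik}, this gives
\[
U_s=-\frac{\gamma u_y}{r}=\gamma\,\partial_t\Big(\frac1r\Big),\qquad U_s\le\frac\gamma{2at}.
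\]
Since $|U_s|=2(U_s)_+-U_s$, we obtain for every $s\ge0$
\begin{equation}\label{eq:tv}
\int_1^t|U_s(t',s)|\,dt'\le\frac\gamma a(1+\log t).
\end{equation}
Next, $r=W^{-1}\int_{-\infty}^yuw$, so that
\[
r=\int_s^\infty U(t,s')e^{s-s'}ds'=U(t,s)+\int_s^\infty U_s(t,s')e^{s-s'}ds' .
\]
For $0\le s\le L$, it follows that
\[
|r-U(t,0)|\le\omega(t):=\int_0^\infty|U_s(t,s')|\min(1,e^{L-s'})\,ds' ,
\]
and \eqref{eq:tv} gives $\int_1^t\omega\le(1+L)(\gamma/a)(1+\log t)$.

The number $\gamma L/d(t)$ is the average of $r$ over $I(t)$. Thus $\underline r$ and $\overline r$ are within $\omega$ of $U(t,0)=v_f\rho(t,x_{i+1}(t))$, and within $2\omega$ of $\gamma L/d(t)$. All these quantities lie in $[a,b]$. Using the first approximation for the term $\frac14$ of $\lambda$ and the second for the term $\pi^2/L^2$, we find
\[
\frac\lambda\gamma\int_0^t\underline r^2=\Lambda(t)+O(\log t),\qquad
\frac\lambda\gamma\int_0^t\overline r^2=\Lambda(t)+O(\log t),\qquad t\ge2 .
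\]
Note also that $\dot\Lambda$ is bounded. For errors of constant sign and $p=1$, both bounds now follow from Lemma~\ref{lem:energy}, with $t_0=0$ and $\delta=1$, and from \eqref{eq:osc}. Step~1 of the proof of Theorem~\ref{th:main} extends the upper bound to all errors. Lemma~\ref{lem:comp}(ii) extends it to $p=\infty$, and interpolation to all $p$. The lower bound extends to all $p$ because $d(t)\le D$.
\end{proof}

\subsection{The vanishing viscosity limit}

\begin{corollary}\label{cor}
Fix the initial positions of the PVs and data $\rho^0,\hat\rho^0$ as in Theorem~\ref{th:main}, and let
\[
T=\frac{n}{v_f\,\rho_{\min}^2}.
\]
For every $t_1>T$,
\[
\limsup_{\gamma\to0}\ \gamma\log\sup_{t\ge t_1}\|\varepsilon(t)\|_\infty\le-\frac{v_f^2\rho_{\min}^2(t_1-T)^2}{4t_1}.
\]
For the data of Proposition~\ref{prop:sharp} and every $t<T$, we have $\liminf_{\gamma\to0}\|\varepsilon(t)\|_1>0$.
\end{corollary}

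\begin{proof}
By \eqref{eq:D}, $D\to aT$ as $\gamma\to0$. The first claim follows from Theorem~\ref{th:main}, since $E$ is decreasing.

For the second claim, $D=aT$ for every $\gamma$. Choose $0<\theta\le R-1$ with $(1+\theta)t<T$. The function
\[
e^{\theta(1+\theta)\tau}\big(e^{-\theta s}+e^{-\theta L+(1+\theta)(s-L)}\big)
\]
solves the equation in \eqref{eq:const} and dominates $Z$ at $\tau=0$. For large $L$, that is, for small $\gamma$, its outward derivative is nonnegative at both ends. It therefore dominates $Z$ at all times, and $\min Z\le2e^{-\theta(L-(1+\theta)\tau)}$. On the other hand,
\[
\max Z\ge\bar z=\frac{1-e^{-RL}}{R(1-e^{-L})}\ge\frac1R .
\]
Hence $\|f(t)\|_1=\gamma\log(\max Z/\min Z)\ge\theta a^2\big(T-(1+\theta)t\big)-\gamma\log(2R)$.
\end{proof}

\begin{remark}
The value of $T$ agrees with the picture behind \cite{DLPSW}: an inviscid characteristic of density $\rho$ is crossed by a mass $v_f\rho^2$ of cars per unit time. The corollary shows that the viscous observer achieves this worst-case time, in the uniform norm and even in the presence of shocks.
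\end{remark}

\subsection{Densities that may vanish}

\begin{theo}\label{th:vac}
Let $\gamma>0$, and let $\rho^0,\hat\rho^0$ be measurable with values in $[0,1]$. There are $c,C>0$, depending on $\gamma$, $v_f$ and the initial data, such that
\[
\|\varepsilon(t)\|_p\le Ce^{-c\log^2t},\qquad t\ge2,\quad1\le p\le\infty .
\]
If $\rho^0=\mathbf 1_{(-\infty,x_*)}$ with $x_i^0<x_*<x_{i+1}^0$ and $\hat\rho^0\equiv\rho^0(x_i^0)=1$, then also $\|\varepsilon(t)\|_p\ge ce^{-C\log^2t}$ for the same $t$ and $p$, and $d(t)\to\infty$.
\end{theo}

The example is a queue released by a traffic light. It shows that the assumption $\rho_{\min}>0$ cannot be dropped from Theorem~\ref{th:main}.

\begin{proof}
\emph{Upper bound.} The function $w$ is nondecreasing in $y$, so its minimum on $I(t)$ is $\nu(t)=w(t,y_-(t))$. We first show that
\begin{equation}\label{eq:nu}
\nu(t)^2\ge c\,\frac{\log t}t\qquad\text{for large }t .
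\end{equation}
By Lemma~\ref{lem:lag}(i) and \eqref{eq:oleinik}, $\sqrt t\,\nu(t)$ is nondecreasing, so $\int_0^t\nu\le2t\nu(t)$. Let $y_0$ be the trajectory starting at $y_-(0)-1$, and let $M_0>0$ be the constant value of $\int_{y_0}^{y_-}w\,dy$. Then
\[
\frac d{dt}\int_{y_0}^{y_-}y\,w\,dy=-\int_{y_0}^{y_-}uw\,dy=-\gamma\big(\nu-w(t,y_0)\big)\ge-\gamma\nu ,
\]
and therefore
\begin{equation}\label{eq:disp}
M_0\big(y_0(0)-y_-(t)\big)\le2\gamma t\,\nu(t).
\end{equation}
Since $w^0\ge1$ on $[0,\infty)$, we also have $\nu(t)\ge\int_0^\infty G_t(y_-(t)-\eta)\,d\eta\ge c\,e^{-y_-(t)^2/(2\gamma t)}$. For large $t$, either $\nu(t)\ge t^{-1/4}$, or this inequality forces $-y_-(t)\ge c\sqrt{t\log t}$. In the first case \eqref{eq:nu} is clear, and in the second it follows from \eqref{eq:disp}.

Step~1 of the proof of Theorem~\ref{th:main} does not use $a>0$, so we may assume that $f$ has constant sign. Take $t_0=0$ in Lemma~\ref{lem:lin}, and set $M=\int_{I(t)}w\,dy$ and $H=\int_{I(t)}(z-\bar z)^2w\,dy$. We have $H\le M(\osc z)^2$ and $\int_{I(t)}w^{-1}dy\le M/\nu^2$. By \eqref{eq:entropy} and the Cauchy--Schwarz inequality,
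\[
\dot H\le-\frac{2\gamma\nu^2}{M}(\osc z)^2\le-\frac{2\gamma\nu^2}{M^2}H .
\]
With \eqref{eq:nu}, this gives $H(t)\le Ce^{-c\log^2t}$. Integrating the first inequality over $[t/2,t]$ gives $(\osc z(t))^2\le CH(t/2)$ for large $t$. Now \eqref{eq:osc} proves the bound for $p=1$. Lemma~\ref{lem:comp}(ii) and interpolation give the other norms.

\emph{Lower bound.} In the example, $w^0$ is integrable at $-\infty$, $w^0\le1$, and $w<1$ for $t>0$. For $\kappa\in\R$, Jensen's inequality gives
\[
e^{2\kappa tu}\le\int e^{\kappa(\eta-y)}P_{t,y}(d\eta)\le\frac{e^{\gamma\kappa^2t}}{w}.
\]
Taking $\kappa=u/\gamma$ yields Hamilton's gradient estimate \cite{Hamilton}, $\sqrt{\gamma t}\,w_y\le w\sqrt{\log(1/w)}$. With $\mu(t)=w(t,y_+(t))$, it follows that
\[
W(0,0)=\int_{-\infty}^{y_+(t)}w\,dy\ge\sqrt{\gamma t}\int_0^{\mu}\frac{dv}{\sqrt{\log(1/v)}}\ge\frac{\sqrt{\gamma t}\;\mu}{2\sqrt{\log(2/\mu)}} .
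\]
Since $\mu\ge\nu\ge\nu(1)t^{-1/2}$ for $t\ge1$, we get $\mu^2\le C(\log t)/t$ for $t\ge2$. As $\overline r\le\gamma e^L\mu/W(0,0)$, Lemma~\ref{lem:energy}(ii) proves the lower bound for $p=1$. Finally, $M/\mu\le d(t)\le M/\nu\le C\sqrt t$. This gives $d(t)\to\infty$ and, by H\"older's inequality, the lower bound for all $p$.
\end{proof}

\section{Comparison and Discussion}\label{sec:disc}

\subsection{The matrix inequalities of \cite{BSJ}}

Let $d_M\ge\sup_td(t)$. In our notation, \cite[Theorem~1]{BSJ} asks for $\beta,\xi>0$, $p_0\ge0$ and $p_1\in\R$ such that
\[
\Psi(v)=\begin{bmatrix}
\big(b-\frac83v-\frac43a+p_1+2\beta\big)\xi+\xi^2-\gamma p_0&p_1-2v\\[2pt]
p_1-2v&-2+p_0\dfrac{d_M^2}{\gamma\pi^2}e^{\xi d_M/\gamma}
\end{bmatrix}
\]
is negative semidefinite for $v=a$ and $v=b$. Testing $\Psi(a)$ on the vectors $(1,-\xi/2)$ and $(0,1)$ gives
\begin{equation}\label{eq:lmi}
(b-2a+2\beta)\xi+\frac{\xi^2}2\le\gamma p_0\le\frac{2\pi^2\gamma^2}{d_M^2}.
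\end{equation}
Fix $b\ge2a$, and suppose that the inequalities are feasible along a sequence with $\gamma/d_M\to0$. By \eqref{eq:lmi}, $\xi$, $\beta\xi$ and $\gamma p_0$ tend to zero. Then $\det\Psi(v)\ge0$ gives $(p_1-2v)^2=o(1+|p_1|)$ for both $v=a$ and $v=b$, which is impossible. The test therefore fails when $\rho_{\max}\ge2\rho_{\min}$ and $\gamma/d_M$ is small, whereas Theorem~\ref{th:main} still applies.

The inviscid convergence time $t^*=d_M/(2\beta)$ of \cite{BSJ} requires $p_0=0$. Then \eqref{eq:lmi} forces $0<2\beta<2a-b$, and
\[
t^*>\frac{d(0)}{2a-b}\ge\frac{b\,d(0)}{a^2}\ge T .
\]
So whenever that result applies, Corollary~\ref{cor} gives a strictly smaller time.

\subsection{An example}

In the numerical example of \cite{BSJ}, $v_f=70$ km/h and the density lies in $[0.4,0.65]$. Consecutive PVs start at most $0.5$ km apart, in a region where $\rho^0\le0.6$. Hence $n\le0.3$ km and
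\[
T\le\frac{0.3}{70\times0.4^2}\ \text{h}<1.61\ \text{min}.
\]
The guarantee obtained in \cite{BSJ} is about $20$ min, and the simulation reported there converges after about $1.5$ min.

\section{Conclusion}

In the viscous Greenshields model, the error of the PV observer obeys a linear Neumann problem on a fixed interval. This yields convergence for all densities in $[0,1]$ and all spacings. For densities bounded away from zero, it also yields the optimal worst-case rate and inviscid reconstruction time. The linearization uses both the quadratic flux and the exactness of the measurements. Sharp rates for other fundamental diagrams and for noisy measurements are left open.

\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:comp}}

(i) We use Kato's argument. The function $g=u_1-u_2$ solves $g_t=\gamma g_{yy}+(vg)_y$ with $v=u_1+u_2$. Let $B$ be smooth and convex, with $B=0$ on $(-\infty,\delta]$ and $B'=1$ on $[2\delta,\infty)$. For $t>0$, $B(g)$ vanishes near $y_\pm(t)$, and
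\[
B(g)_t\le\gamma B(g)_{yy}+\big(vB(g)\big)_y+v_y\big(gB'(g)-B(g)\big).
\]
The last term is at most $2\delta|v_y|$, and $v_y$ is locally bounded for $t>0$. Letting $\delta\to0$, we find that $F=g_+$, extended by zero, satisfies
\begin{equation}\label{eq:kato}
F_t\le\gamma F_{yy}+(vF)_y
\end{equation}
in the sense of distributions on $(0,\infty)\times\R$. Integrating in $y$ shows that $\|F\|_1$ is nonincreasing. The stated consequences follow by comparing $\hat u$ with another solution of the observer, with the constants $a$ and $b$, and with $u$.

(ii) By the above, $F=|f|$ satisfies \eqref{eq:kato} with $|v|=|u+\hat u|\le2b$. We have $\|G_h\|_{L^\infty(\R)}=(4\pi\gamma h)^{-1/2}$ and $\|\partial_yG_h\|_{L^1(\R)}=(\pi\gamma h)^{-1/2}$, so Duhamel's formula gives
\[
\|F(t+h)\|_\infty\le\frac{\|F(t)\|_1}{\sqrt{4\pi\gamma h}}+2b\int_0^h\frac{\|F(t+h')\|_\infty}{\sqrt{\pi\gamma(h-h')}}\,dh' .
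\]
Let $h_0=\gamma/(16\pi b^2)$ and $K=\sup_{0<h\le h_0}\sqrt h\,\|F(t+h)\|_\infty$, which is finite. Then
\[
K\le\frac{\|F(t)\|_1}{\sqrt{4\pi\gamma}}+2b\sqrt{\frac{\pi h_0}{\gamma}}\,K=\frac{\|F(t)\|_1}{\sqrt{4\pi\gamma}}+\frac K2 ,
\]
which is the first estimate. The second follows from
\[
\frac d{dt}\|f\|_2^2=-2\gamma\|f_y\|_2^2-2\int_{I(t)}vff_y\,dy\le\frac{2b^2}\gamma\|f\|_2^2 .
\]

\end{document}
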